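\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rec}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{A counting proof of the reductions between\\ compressed sensing guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A {\em compressed sensing} scheme estimates a nearly sparse vector from a few linear measurements, and its accuracy can be judged in many different norms. Morgan and Nelson showed that every $\ell_p/\ell_q$ scheme can be turned efficiently into an $\ell_r/\ell_s$ scheme when $p\ge r\ge s>0$ and $q\ge s$. This note proves their theorem by counting the coordinates that exceed a single threshold. One short argument covers all exponents. It uses no shelling, no H\"older inequality, and no triangle inequality beyond the one for real numbers.
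\end{abstract}

\section{Introduction}\label{sec:intro}

A {\em recovery scheme} in compressed sensing consists of a matrix $\Phi\in\R^{m\times n}$ and an algorithm $\Rec$ that estimates a signal $x\in\R^n$ from $\Phi x$. The estimate should be good whenever $x$ is close to being $k$-sparse, that is, to having at most $k$ nonzero entries. Write $\sigma_k(x)_q$ for the minimum of $\|x-v\|_q$ over $k$-sparse $v$. The scheme has the {\em $\ell_p/\ell_q$ guarantee} \cite{CDD09} if, for a constant $C$,
$$
\|x-\Rec(\Phi x)\|_p\le C\cdot k^{\frac1p-\frac1q}\,\sigma_k(x)_q .
$$

Some of these guarantees imply others. Folklore reductions lead from $\ell_2/\ell_2$ to $\ell_2/\ell_1$, and from there to $\ell_1/\ell_1$. For exponents at least $1$, guarantees can also be compared through the null space of $\Phi$ \cite[Chapter 11]{FR13}, though this does not give an efficient algorithm. Morgan and Nelson found an efficient reduction that applies to all positive exponents.

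\begin{theorem}[{\cite[Theorems 1 and 7]{MN16}}]\label{thm:main}
Let $p\ge r\ge s>0$ and $q\ge s$. From any scheme $(\Phi,\Rec')$ satisfying
\begin{equation}\label{eq:hyp}
\|x-\Rec'(\Phi x)\|_p\le C'\cdot k^{\frac1p-\frac1q}\,\sigma_{2k}(x)_q
\end{equation}
with a constant $C'>0$, one can build a scheme $(\Phi,\Rec)$ satisfying
\begin{equation}\label{eq:goal}
\|x-\Rec(\Phi x)\|_r\le C\cdot k^{\frac1r-\frac1s}\,\sigma_k(x)_s
\end{equation}
with a constant $C$ independent of $k$, $n$ and $s$. The running time of $\Rec$ is $O(T+S)$, where $T$ is the running time of $\Rec'$ and $S$ is the support size of its output.
\end{theorem}

The algorithm of \cite{MN16} keeps the $2k$ largest entries of $w=\Rec'(\Phi x)$. Its analysis first establishes three inequalities between norms: monotonicity in the exponent, a consequence of H\"older's inequality, and a shelling lemma. It then compares the largest entries of $w$ with those of $x$, by one chain of triangle inequalities for $r\le1$ and a different chain for $r>1$. Such comparisons are the standard way to analyze truncation. They appear for $\ell_2$ in \cite[Corollary 3.2]{NV10} and in the pruning step of \cite{NT09}, and for all exponents at least $1$ in \cite[Lemma 2.4]{ABG26}. A bound of this kind stays within one norm, so H\"older's inequality and a tail estimate are still needed to reach Theorem~\ref{thm:main}. We know of no earlier proof of the full theorem other than that of \cite{MN16}.

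The point of this note is that no such comparison is needed if one keeps $3k$ entries. In suitable units, $x$ has at most $2k$ large entries and $w-x$ has at most $k$. Every discarded entry of $w$ is therefore $O(1)$. This bounds the error one coordinate at a time, without reference to $r$, and what is left is to sum $r$th powers. The details are in Section~\ref{sec:main}. Theorem~\ref{thm:main} does not restrict the sparsity of the output, but we also show there how to return to $2k$ entries with the same constant.

The individual steps have precedents. Counting the large entries of a perturbed vector is classical, and Cohen, Dahmen and DeVore use it to analyze thresholding in $\ell_2$ \cite[Section 5]{CDD01}. Price and Woodruff \cite[Theorem 3.1]{PW11} profit from keeping extra entries when $w-x$ is bounded in $\ell_\infty$. Eq.~\eqref{eq:tail} below is a normalized form of the tail estimate often named after Stechkin, and its two-line derivation is essentially the textbook one \cite[Proposition 2.3]{FR13}. What we add is the observation that the count can replace the rest of the analysis. The only outside result we invoke is linear-time selection, for the running time.

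\subsection{Nonuniform guarantees}\label{sec:nonuniform}

A randomized scheme is {\em uniform} if, with probability at least $1-\delta$, its guarantee holds for all signals at once. It is {\em nonuniform} if the guarantee holds with that probability for each fixed signal. The reduction of \cite{MN16} preserves both notions, and so does the one here. We prove that \eqref{eq:hyp} implies \eqref{eq:goal} for each individual signal and each outcome of the random choices, so $\Rec$ succeeds whenever $\Rec'$ does.

\section{Main result}\label{sec:main}

The {\em largest} entries of a vector are those of greatest absolute value, with ties broken arbitrarily. All indices range over $\{1,\dots,n\}$. We use the following count twice.

\begin{fact}\label{fact:count}
If $a>0$ and $\sum_i|v_i|^a\le k$, then $|v_i|>1$ for at most $k$ indices $i$.
\end{fact}

\begin{proof}
Each such index contributes more than $1$ to the sum.
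\end{proof}

Here is Theorem~\ref{thm:main} with the algorithm and the constant made explicit.

\begin{theorem}\label{thm:explicit}
Let $p\ge r\ge s>0$ and $q\ge s$. Let $\Rec$ run $\Rec'$, keep the $3k$ largest entries of the result (all of them if $n<3k$), and set the others to zero. Then every $x$ that satisfies \eqref{eq:hyp} satisfies \eqref{eq:goal} with $C=7^{1/r}(1+2C')$, and $\Rec$ takes time $O(T+S)$.
\end{theorem}

\begin{proof}
The $j$th largest of $S$ numbers can be found in time $O(S)$ for any $j$ \cite{BFPRT73}, which gives the running time.

Put $w=\Rec'(\Phi x)$, $z=\Rec(\Phi x)$ and $D=1+2C'$. If $x$ is $k$-sparse, then \eqref{eq:hyp} gives $w=x$, and so $z=x$. Otherwise, reorder the coordinates and multiply the three vectors $x,w,z$ by a common factor so that
$$
|x_1|\ge\dots\ge|x_n|\qquad\text{and}\qquad \sigma_k(x)_s^s=\sum_{i>k}|x_i|^s=k .
$$
This is harmless, since \eqref{eq:hyp} and \eqref{eq:goal} are homogeneous in $(x,w,z)$. The goal becomes $\|x-z\|_r^r\le 7kD^r$.

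By Fact~\ref{fact:count}, $|x_i|\le1$ for all $i>2k$. Raising the exponent cannot increase these terms, so
\begin{equation}\label{eq:tail}
\sum_{i>2k}|x_i|^t\le k\qquad\text{for every }t\ge s .
\end{equation}
With $t=q$, the hypothesis \eqref{eq:hyp} yields $\|x-w\|_p\le C'k^{1/p}$. In other words, $w=x+C'u$ with $\sum_i|u_i|^p\le k$.

By Fact~\ref{fact:count} again, $|u_i|>1$ for at most $k$ indices. Hence $|w_i|>1+C'$ for at most $2k+k$ indices, and $\Rec$ keeps all of these. Thus $|w_i-z_i|\le1+C'$ for every $i$, and
\begin{equation}\label{eq:pointwise}
|x_i-z_i|\le C'|u_i|+1+C'\le D\max(1,|u_i|).
\end{equation}

Let $E$ be the set of indices with $i\le2k$ or $z_i\ne0$, so that $|E|\le5k$. On $E$ we use \eqref{eq:pointwise}, noting that $\max(1,|u_i|)^r\le1+|u_i|^p$ because $r\le p$. Outside $E$ we have $z_i=0$ and $i>2k$, and we use \eqref{eq:tail} with $t=r$. Altogether,
\[
\|x-z\|_r^r\le D^r\sum_{i\in E}\bigl(1+|u_i|^p\bigr)+\sum_{i>2k}|x_i|^r\le D^r(5k+k)+k\le7kD^r.\qedhere
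\]
\end{proof}

This proves Theorem~\ref{thm:main}; we have not tried to optimize $C$. Infinite exponents may also be allowed, with the normalization read as $\sigma_k(x)_s=k^{1/s}$. If $q=\infty$, use $\sigma_{2k}(x)_\infty\le1$ in \eqref{eq:hyp}. If $p=\infty$, then every $|u_i|\le1$ and \eqref{eq:pointwise} says $\|x-z\|_\infty\le D$. For $r=\infty$ that is the goal, and for $r<\infty$ the last display holds without the terms $|u_i|^p$.

Should a $2k$-sparse output be wanted, the second count can be traded for a pairing of coordinates. This is a coordinatewise form of the exchange argument in \cite[Corollary 3.2]{NV10}, and it covers the original algorithm of \cite{MN16}, again with no cases on $r$.

\begin{corollary}[of the proof]
Theorem~\ref{thm:explicit} remains true, with the same $C$, if $\Rec$ keeps $2k$ entries in place of $3k$.
\end{corollary}

\begin{proof}
Normalize and define $u$ and $D$ as before. Let $A=\{i:i\le2k\}$, and let $B$ be the set of kept indices. Since $|A|=|B|$, each $i\in A\setminus B$ can be given its own partner $j\in B\setminus A$. Then $|w_i|\le|w_j|\le1+C'|u_j|$, so
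$$
|x_i-z_i|^r=|x_i|^r\le\bigl(1+C'|u_i|+C'|u_j|\bigr)^r\le D^r\bigl(1+|u_i|^p+|u_j|^p\bigr).
$$
There are at most $2k$ pairs and they are disjoint, so $A\setminus B$ contributes at most $3kD^r$ to $\|x-z\|_r^r$. So does $B$, on which $|x_i-z_i|^r=(C'|u_i|)^r\le D^r(1+|u_i|^p)$. The remaining indices contribute at most $k$, by \eqref{eq:tail}.
\end{proof}

\begin{thebibliography}{BFP{\etalchar{+}}73}

\bibitem[ABG26]{ABG26}
Ben Adcock, Simone Brugiapaglia, and Avi Gupta.
The devil in the (de)tails: an improved recovery guarantee for sparse approximation.
arXiv:2606.26459, 2026.

\bibitem[BFPRT73]{BFPRT73}
Manuel Blum, Robert W. Floyd, Vaughan Pratt, Ronald L. Rivest, and Robert E. Tarjan.
Time bounds for selection.
{\em J. Comput. Syst. Sci.}, 7(4):448--461, 1973.

\bibitem[CDD01]{CDD01}
Albert Cohen, Wolfgang Dahmen, and Ronald DeVore.
Adaptive wavelet methods for elliptic operator equations: convergence rates.
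{\em Math. Comp.}, 70(233):27--75, 2001.

\bibitem[CDD09]{CDD09}
Albert Cohen, Wolfgang Dahmen, and Ronald DeVore.
Compressed sensing and best $k$-term approximation.
{\em J. Amer. Math. Soc.}, 22(1):211--231, 2009.

\bibitem[FR13]{FR13}
Simon Foucart and Holger Rauhut.
{\em A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem[MN16]{MN16}
Tom Morgan and Jelani Nelson.
A note on reductions between compressed sensing guarantees.
arXiv:1606.00757, 2016.

\bibitem[NT09]{NT09}
Deanna Needell and Joel A. Tropp.
CoSaMP: iterative signal recovery from incomplete and inaccurate samples.
{\em Appl. Comput. Harmon. Anal.}, 26(3):301--321, 2009.

\bibitem[NV10]{NV10}
Deanna Needell and Roman Vershynin.
Signal recovery from incomplete and inaccurate measurements via regularized orthogonal matching pursuit.
{\em IEEE J. Sel. Topics Signal Process.}, 4(2):310--316, 2010. arXiv:0712.1360.

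\bibitem[PW11]{PW11}
Eric Price and David P. Woodruff.
$(1+\epsilon)$-approximate sparse recovery.
In {\em Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science (FOCS)}, 2011. arXiv:1110.4414.

\end{thebibliography}

\end{document}
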